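\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{eg}{Example}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Odd cycles: The limits of tuning\\ learning rates in smooth markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a smooth market with strongly concave profits, gradient ascent converges whatever
learning rates the firms choose. The firms that motivate the model are neural nets,
whose profits are at best concave in their \emph{outputs}. We determine how much of
the guarantee survives. Let $K$ bound the conditioning of the firms' tangent kernels,
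let $a$ bound the strength of their interactions, and put
$K_0=(\sqrt{1+a^2}+1)/(\sqrt{1+a^2}-1)$. All learning rates converge if $K<K_0$.
Some learning rates converge if $K<K_0^\gamma$, where $\gamma$ is the length of the
shortest odd cycle of trading firms. Both thresholds are sharp. Beyond the second, we
construct a market with an open set of initial conditions from which no learning
rates converge.
\end{abstract}

\noindent\emph{``Two's company, three's a crowd.''}\\
-- English proverb

\section{Introduction}

\citet{balduzzi} introduced smooth markets (SM-games), in which firms interact through
pairwise zero-sum payments. Their theme is that good behavior of individual firms
carries over to the market. Their theorem~5 says that a stable fixed point attracts
nearby trajectories \emph{for all learning rates}. The same argument works globally
when each profit is strongly concave in the firm's own parameters.

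Concavity in parameters is a lot to ask of a neural net. It is more realistic to ask
for concavity in outputs, together with a well-conditioned map from parameters to
outputs. Such a firm, left to itself, still finds its global optimum exponentially
fast. Does a market of such firms find its equilibrium? If not, can the failure be
repaired by tuning learning rates, as it can for two players?

\subsection{Overview}

The answers depend on \textbf{who trades with whom}. Section~\ref{s:model} sets up the
model and exhibits three firms that can diverge under every choice of learning rates.
Section~\ref{s:angle} explains why. A slow firm feels a rotational force that returns
to it around the odd cycles of the market, and its parametrization can turn rotation
into outward drift.

Section~\ref{s:dyn} contains the main results. \textbf{(i)} Tuning raises the tolerable
distortion from $K_0$ to exactly $K_0^\gamma$, where $\gamma$ is the \textbf{odd
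girth} of the trading graph. Hence tuning always succeeds if and only if the graph is
bipartite. \textbf{(ii)} When $K_0<K<K_0^3$, the required ratio between the fastest
and slowest learning rates is, in the worst case, exponential in the \textbf{chromatic
number}. \textbf{(iii)} Keeping two copies of each firm restores convergence, with only
two distinct learning rates. The positive results allow nonlinear interactions and
overparametrized firms.

\subsection{Related work}

The closest results concern two-player zero-sum games in which both players satisfy a
Polyak--\L ojasiewicz (PL) inequality. There, well separated learning rates converge
\citep{yang,doan}. \citet{mourrat} shows that the flow can cycle without separation,
and \citet{ha} proves a lower bound on the separation needed in nonconvex-PL games.
These counterexamples exclude some learning rates. Ours exclude all of them at once.
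\citet{chao} study general-sum games with PL players under additional hypotheses.

Games that are concave in latent variables are known as hidden games
\citep{vlatakis}. \citet{mladenovic} and \citet{sakos} obtain convergence by
preconditioning the parametrization away. We ask what plain gradient ascent can do.

Several of our tools are borrowed. For linear dynamics, proposition~\ref{p:tolerance}
is a standard small-gain estimate, close to the angle criterion of \citet{gustafson}.
Its nonlinear proof tests against a Hilbert transform, as \citet{kaplan} did for
parabolic equations. Chebyshev bounds on inverses of sparse matrices go back to
\citet{demko}, stabilization by a hierarchy of rates to \citet{fisher}, and spirals of
small distortion to \citet{john}. Our treatment of multiple time scales follows the
usual converse Lyapunov method \citep{khalil}.

\subsection{Caveat}

Like \citet{balduzzi}, we work in continuous time with one constant learning rate per
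firm. We make no claims about schedules or per-parameter rates. The thresholds are
worst-case over markets, and we do not treat equality at a threshold.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The
examples identify $\bR^2$ with $\bC$, so $\langle x,y\rangle=\re(\bar xy)$. The odd
girth of a graph is the length of its shortest odd cycle, or $\infty$ if it is
bipartite. Proofs are deferred to the appendix.

\begin{center}
\begin{tabular}{lll}
\hline
parameters and output of firm $j$ & $w_j$ and $u_j=\phi_j(w_j)$ & definition~\ref{d:market}\\
latent gradient and tangent kernel & $\zeta_j(u)$ and $M_j(w_j)$ & \eqref{e:dyn}\\
coupling and distortion & $a$ and $K$ & \eqref{e:aK}\\
basic threshold and critical angle & $K_0$ and $\vartheta_\gamma$ & \eqref{e:const}\\
\hline
\end{tabular}
\end{center}

\section{Parametrized markets}
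\label{s:model}

Let $G$ be a graph on $n$ firms. A \textbf{latent market} on $G$ is an SM-game with
profits
\[
p_j(u)=f_j(u_j)+\sum_{l\sim j}g_{jl}(u_j,u_l),
\qquad g_{jl}(u_j,u_l)+g_{lj}(u_l,u_j)=0,
\]
where $u_j\in\bR^{m_j}$ and all terms are $C^2$. Write $\zeta_j=\nabla_{u_j}p_j$, and
split the Jacobian of $\zeta$ into symmetric and antisymmetric parts, $J=S+A$. Then $S$
is block diagonal and the nonzero blocks of $A$ lie on the edges of $G$. We always
assume $S\preceq-\mu I$ and $\|J\|\le L$ everywhere, for some $\mu,L>0$. Thus $-\zeta$
is strongly monotone and has a unique zero $u^*$.

\begin{defn}\label{d:market}
A \textbf{parametrized market} consists of a latent market and $C^2$ maps
$\phi_j:\bR^{d_j}\to\bR^{m_j}$. Its profits are
$\pi_j(w)=p_j(\phi_1(w_1),\dots,\phi_n(w_n))$, and its \textbf{tangent kernels} are
$M_j=\phi_j'\,(\phi_j')^\intercal$. It is an \textbf{$(a,K)$-market} if, for some
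$c>0$, at all points and for all vectors $v,v'$,
\begin{equation}\label{e:aK}
(v^\intercal Av')^2\le a^2\,(v^\intercal Sv)(v'^\intercal Sv')
\qquad\text{and}\qquad cI\preceq M_j\preceq cKI .
\end{equation}
We call $a>0$ the \textbf{coupling} and $K\ge1$ the \textbf{distortion}.
\end{defn}

The first condition holds, for instance, if $\|A\|\le a\mu$. A parametrized market is
itself an SM-game. Under gradient ascent $\dot w_j=\eta_j\nabla_{w_j}\pi_j$, with
learning rates $\eta_j>0$, the outputs obey
\begin{equation}\label{e:dyn}
\dot u_j=\eta_j\,M_j(w_j)\,\zeta_j(u).
\end{equation}
Every fixed point has output $u^*$, and so is a classical Nash equilibrium. Every firm
satisfies the PL inequality
\begin{equation}\label{e:PL}
|\nabla_{w_j}\pi_j|^2\ge c|\zeta_j|^2\ge2c\mu\Big(\sup_{w_j}\pi_j-\pi_j\Big).
\end{equation}
We call $\eta$ \textbf{convergent} if every trajectory converges to a Nash
equilibrium. It suffices that $u\to u^*$ exponentially, since $|\dot w|$ is then
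integrable.

\subsection{Problems with triangles}

\begin{eg}[three spirals]\label{eg:spiral}
Take three firms with $w_j,u_j\in\bC$, and set
\[
p_j(u)=-\tfrac12|u_j|^2+\sum_{l\ne j}\im(\bar u_ju_l),
\qquad u_j=w_j\,e^{3\ii\,\ell(|w_j|)},
\]
where $\ell$ is smooth, constant near $0$, and equal to $\log$ on $[1,\infty)$.
\end{eg}

The parametrization just rotates each circle about the origin. The unique equilibrium is
stable, and so is locally attracting for all learning rates. Nevertheless,
\emph{every choice of learning rates has a trajectory that diverges exponentially.}

Indeed $\zeta=-Bu$, where $B$ has ones on the diagonal and $\ii$ elsewhere. Each
diagonal entry of $B^{-1}$ is $(2+\ii)/5$. Let $D=\operatorname{diag}(\eta)$. Taking
the trace of $(-DB)^{-1}$ and conjugating, the eigenvalues $\nu$ of $-DB$ satisfy
\[
\sum_\nu\frac{\nu}{|\nu|^2}=\frac{-2+\ii}{5}\sum_j\frac1{\eta_j}.
\]
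One of them therefore has $\re\nu+3\im\nu>0$. Scale a corresponding eigenvector $v$ so
that its nonzero entries have modulus at least $1$. When $|u_j|\ge1$, the kernel in the
radial and tangential frame is
$\left(\begin{smallmatrix}1&3\\3&10\end{smallmatrix}\right)$. So $u(t)=e^{\lambda t}v$
solves \eqref{e:dyn} with
\[
\lambda=(\re\nu+3\im\nu)+\ii\,(3\re\nu+10\im\nu),\qquad \re\lambda>0 .
\]

\section{From Cycles to Angles}
\label{s:angle}

Say that a real matrix $B$ has \textbf{angle at most $\vartheta$} if
$|\im z^*Bz|\le\tan\vartheta\cdot\re z^*Bz$ for all complex $z$. Symmetric positive
definite matrices have angle zero. By \eqref{e:aK}, $-J$ has angle at most $\arctan a$.
For odd $\gamma$, define $\beta$, $K_0$ and $\vartheta_\gamma\in(0,\pi/2)$ by
\begin{equation}\label{e:const}
\sinh\beta=\frac1a,\qquad
K_0=e^{2\beta}=\frac{\sqrt{1+a^2}+1}{\sqrt{1+a^2}-1},\qquad
\cot\vartheta_\gamma=\sinh(\gamma\beta).
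\end{equation}
Then $\vartheta_1=\arctan a$ and
$\cos\vartheta_\gamma=\tanh(\gamma\beta)=(K_0^\gamma-1)/(K_0^\gamma+1)$.

\subsection{The view from a slow firm}

Freeze the outputs of the firms after $k$, and let the firms before $k$ equilibrate
among themselves. Then $-\zeta_k$ becomes a function of $u_k$ alone, which we call the
\textbf{reduced field} of firm $k$.

\begin{prop}[odd cycles control rotation]\label{p:girth}
Let $\gamma\ge3$ be odd, and suppose $G$ has no odd cycle shorter than $\gamma$. The
Jacobian of every reduced field has angle at most $\vartheta_\gamma$ at every point.
\end{prop}

On a bipartite graph the angle is zero, so reduced fields are gradients. This is why
separating time scales works for two players.

\subsection{Small angles tolerate large distortions}

From now on put $\epsilon=(K-1)/(K+1)$. After rescaling time, the bound on kernels in
\eqref{e:aK} reads $\|M_j-I\|\le\epsilon$. Parametrization therefore acts as a relative
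error of size $\epsilon$.

\begin{prop}[tolerance]\label{p:tolerance}
Let $F$ be a $C^1$, $\mu$-strongly monotone, $L$-Lipschitz vector field with zero
$u^*$, whose Jacobian has angle at most $\vartheta$ everywhere. If
$\epsilon<\cos\vartheta$, then every locally Lipschitz curve with
$|\dot u+F(u)|\le\epsilon|F(u)|$ almost everywhere satisfies
\[
|u(t)-u^*|\le Ce^{-\lambda t}|u(0)-u^*|,
\]
where $C,\lambda>0$ depend only on $\mu,L,\vartheta,\epsilon$.
\end{prop}

Note that $\epsilon<\cos\vartheta_\gamma$ if and only if $K<K_0^\gamma$.

\section{Dynamics of Parametrized Markets}
\label{s:dyn}

\subsection{All, some or no learning rates}

Our main result is that the two propositions together lose nothing.

\begin{thm}[odd-girth threshold]\label{t:main}
Let $G$ have odd girth $\gamma\in\{3,5,\dots,\infty\}$.
\begin{enumerate}
\item \textbf{All:} If $K<K_0$, then every $\eta$ is convergent in every
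$(a,K)$-market on $G$.
\item \textbf{Some:} If $K<K_0^\gamma$, there is $\delta\in(0,1)$, depending only on
$a,K,\gamma,\mu,L$, with the following property. In every $(a,K)$-market on $G$, and
for any numbering of the firms, $\eta$ is convergent whenever
$\eta_{k+1}\le\delta\eta_k$ for all $k$.
\item \textbf{None:} If $K>K_0^\gamma$, there is an $(a,K)$-market on $G$ with a unique
Nash equilibrium, and a nonempty open set $U$, such that for \emph{every} $\eta$, all
trajectories from $U$ stay at distance at least $1$ from the equilibrium forever. The
latent profits are quadratic and the $\phi_j$ are diffeomorphisms.
\end{enumerate}
\end{thm}

For example, at $a=1$ untuned markets tolerate distortion up to about $5.8$. Tuning
raises this to about $198$ on any graph, and to about $6726$ on triangle-free graphs.
On the other hand $K_0\to1$ as $a\to\infty$. So on any graph with an odd cycle, an
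arbitrarily small distortion can defeat all learning rates. Of the four topologies
drawn by \citet{balduzzi}, the two-player, star-shaped and bipartite markets can always
be tuned. All-to-all markets cannot.

\subsection{The price of tuning}

The \textbf{spread} of $\eta$ is $\max_j\eta_j/\min_j\eta_j$. The hierarchy in
theorem~\ref{t:main} has spread exponential in $n$. This is unavoidable in all-to-all
markets.

\begin{thm}[chromatic spread]\label{t:spread}
Let $K_0<K<K_0^3$. There are $r_1=r_1(a,K)>1$ and $r_2=r_2(a,K,\mu,L)$ such that, for
every graph $G$ with chromatic number $\chi$:
\begin{enumerate}
\item Every $(a,K)$-market on $G$ has a convergent $\eta$ with spread at most
$r_2^{\chi-1}$.
\item In some $(a,K)$-market on $G$, with $\mu=1$ and $L=\sqrt{1+a^2}$, every
convergent $\eta$ has spread at least $r_1^{\chi-1}$.
\end{enumerate}
\end{thm}

In particular, the threshold $K_0$ in theorem~\ref{t:main} is sharp on every graph with
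an edge.

\subsection{PL firms, and a repair}

The two-player theory assumes PL inequalities and globally Lipschitz gradients. It has
no extension to three firms, even under both assumptions.

\begin{cor}[three PL firms]\label{c:PL}
There is a three-firm SM-game whose profits have bounded second derivatives and satisfy
a uniform PL inequality, and which has a unique Nash equilibrium and a nonempty open
set from which no learning rates converge to it.
\end{cor}

The obstruction can be removed by changing the graph. In the \textbf{doubled market},
firm $j$ keeps two copies $w_j^+$ and $w_j^-$, with profits
$\pi_j(w_j^\pm,w_{-j}^\mp)$.

\begin{cor}[doubling]\label{c:double}
For any $(a,K)$-market, the doubled market has convergent learning rates that take one
value on the $+$ copies and another on the $-$ copies. Both $w^+$ and $w^-$ converge to
Nash equilibria of the original market.
\end{cor}

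\section{Discussion}

For concave firms, pairwise zero-sum accounting makes the shape of the market
irrelevant to convergence. Once firms are parametrized, the shape matters in a precise
way. Odd girth determines whether learning rates can restore convergence, and chromatic
number determines how unequal they may have to be. A designer who controls only the
learning rates has strictly less power than one who also controls who trades with whom.
It remains open whether time-varying learning rates can always close that gap.

\begin{thebibliography}{99}\small
\bibitem[Balduzzi et al.(2020)]{balduzzi} D.~Balduzzi, W.~Czarnecki, T.~Anthony,
I.~Gemp, E.~Hughes, J.~Leibo, G.~Piliouras and T.~Graepel. Smooth markets: A basic
mechanism for organizing gradient-based learners. \emph{ICLR}, 2020.
\bibitem[Chao and Etesami(2026)]{chao} Y.~Chao and J.~Etesami. Global convergence to
Nash equilibrium in nonconvex general-sum games under the $n$-sided PL condition.
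arXiv:2602.11835, 2026.
\bibitem[Demko et al.(1984)]{demko} S.~Demko, W.~Moss and P.~Smith. Decay rates for
inverses of band matrices. \emph{Math.\ Comp.}\ 43, 1984.
\bibitem[Doan(2022)]{doan} T.~Doan. Convergence rates of two-time-scale gradient
descent-ascent dynamics for solving nonconvex min-max problems. \emph{L4DC}, 2022.
\bibitem[Engel and Nagel(2000)]{engel} K.-J.~Engel and R.~Nagel. \emph{One-Parameter
Semigroups for Linear Evolution Equations}. Springer, 2000.
\bibitem[Fisher and Fuller(1958)]{fisher} M.~Fisher and A.~Fuller. On the stabilization
of matrices and the convergence of linear iterative processes. \emph{Proc.\ Cambridge
Philos.\ Soc.}\ 54, 1958.
\bibitem[Gustafson(1968)]{gustafson} K.~Gustafson. The angle of an operator and
positive operator products. \emph{Bull.\ Amer.\ Math.\ Soc.}\ 74, 1968.
\bibitem[Ha(2026)]{ha} J.~Ha. Stochastic gradient descent ascent is suboptimal for
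nonconvex-P\L{} min-max games. arXiv:2610.07814, 2026.
\bibitem[John(1961)]{john} F.~John. Rotation and strain. \emph{Comm.\ Pure Appl.\
Math.}\ 14, 1961.
\bibitem[Kaplan(1966)]{kaplan} S.~Kaplan. Abstract boundary value problems for linear
parabolic equations. \emph{Ann.\ Scuola Norm.\ Sup.\ Pisa} 20, 1966.
\bibitem[Khalil(2002)]{khalil} H.~Khalil. \emph{Nonlinear Systems}, third edition.
Prentice Hall, 2002.
\bibitem[Mladenovic et al.(2022)]{mladenovic} A.~Mladenovic, I.~Sakos, G.~Gidel and
G.~Piliouras. Generalized natural gradient flows in hidden convex-concave games and
GANs. \emph{ICLR}, 2022.
\bibitem[Mourrat(2026)]{mourrat} J.-C.~Mourrat. PL conditions do not guarantee
convergence of gradient descent-ascent dynamics. arXiv:2602.16517, 2026.
\bibitem[Sakos et al.(2023)]{sakos} I.~Sakos, E.~Vlatakis-Gkaragkounis,
P.~Mertikopoulos and G.~Piliouras. Exploiting hidden structures in non-convex games for
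convergence to Nash equilibrium. \emph{NeurIPS}, 2023.
\bibitem[Vlatakis-Gkaragkounis et al.(2021)]{vlatakis} E.~Vlatakis-Gkaragkounis,
L.~Flokas and G.~Piliouras. Solving min-max optimization with hidden structure via
gradient descent ascent. \emph{NeurIPS}, 2021.
\bibitem[Yang et al.(2020)]{yang} J.~Yang, N.~Kiyavash and N.~He. Global convergence
and variance reduction for a class of nonconvex-nonconcave minimax problems.
\emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix
\bigskip
\noindent{\Large\textsf{\textbf{APPENDIX}}}

\section{Proofs of convergence}

\paragraph{Proof of proposition~\ref{p:girth}.}
Let $B$ be the principal submatrix of $-J$ on firms $1,\dots,k$. By the implicit
function theorem, the Jacobian of the reduced field is the Schur complement
$((B^{-1})_{kk})^{-1}$. Write $B=P^{1/2}(I-\ii H)P^{1/2}$, where $P$ is the
block-diagonal symmetric part of $B$. Then $H$ is Hermitian, $\|H\|\le a$, and the
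nonzero blocks of $H$ lie on edges of $G$. Inversion and congruence preserve angles, so
it suffices to bound the argument of
\[
Z=z^*(I-\ii H)^{-1}z=\int_{-a}^a\frac{1+\ii x}{1+x^2}\,d\nu(x),
\]
where $z$ is supported on block $k$ and $\nu\ge0$ is its spectral measure for $H$.

A closed walk of odd length contains an odd cycle. Hence $\int x^m\,d\nu=z^*H^mz=0$ for
odd $m<\gamma$. The Chebyshev polynomial $T_\gamma$ is odd, so division gives
\[
T_\gamma(x/a)=(1+x^2)\,Q(x)+\tau x,
\]
with $Q$ odd of degree $\gamma-2$. Set $x=\ii$ and use
$T_\gamma(\ii\sinh\beta)=\ii^\gamma\sinh(\gamma\beta)$ to find
$|\tau|=\cot\vartheta_\gamma$. Since $\int Q\,d\nu=0$,
\begin{equation}\label{e:cheb}
\tau\im Z=\int\frac{T_\gamma(x/a)}{1+x^2}\,d\nu(x).
\end{equation}
The right side is at most $\re Z$ in absolute value, because $|T_\gamma|\le1$ on
$[-1,1]$. \qed

\paragraph{Proof of proposition~\ref{p:tolerance}.}
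We start with an inequality for closed curves.

\begin{lem}[circulation]\label{l:loop}
Suppose the Jacobian of a $C^1$ field $F$ has angle at most $\vartheta$ everywhere.
Then every closed Lipschitz curve $u$ satisfies
$\int|\dot u+F(u)|^2\,dt\ge\cos^2\vartheta\int|F(u)|^2\,dt$.
\end{lem}

\begin{proof}
Let $Y=\int\langle F(u),\dot u\rangle\,dt$. We claim that
\begin{equation}\label{e:circ}
|Y|\le\sin\vartheta\,\|F(u)\|_{L^2}\|\dot u\|_{L^2}.
\end{equation}
Both sides are unchanged by rescaling time, and are continuous in $u$ for the $H^1$
norm. So we may assume that $u=\sum_mc_me^{\ii mt}$ is a real trigonometric polynomial.
Let $V(x,y)$ be its harmonic extension to the unit disc. The outward normal derivative
of $V$ is $\tilde u=\sum_m|m|c_me^{\ii mt}$. Put
$X=\int\langle F(u),\tilde u\rangle\,dt$ and $B=F'(V)$. The divergence theorem and
Green's theorem give
\[
X=\iint\langle BV_x,V_x\rangle+\langle BV_y,V_y\rangle,
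\qquad
Y=\iint\langle BV_x,V_y\rangle-\langle BV_y,V_x\rangle .
\]
The angle condition, applied to $z=V_x+\ii V_y$, yields $|Y|\le X\tan\vartheta$. Hence
$|Y|\le\sin\vartheta\sqrt{X^2+Y^2}$. By Parseval, $\tilde u$ and $\dot u$ are
orthogonal in $L^2$ and have equal norms. Bessel's inequality then gives
$X^2+Y^2\le\|F(u)\|_{L^2}^2\|\dot u\|_{L^2}^2$, which proves \eqref{e:circ}. Expanding
the square,
\[
\|\dot u+F(u)\|_{L^2}^2\ge
\big(\|\dot u\|_{L^2}-\sin\vartheta\,\|F(u)\|_{L^2}\big)^2
+\cos^2\vartheta\,\|F(u)\|_{L^2}^2 . \qedhere
\]
\end{proof}

Now translate so that $u^*=0$, and build a closed curve from four pieces. Go straight
from $0$ to $u(0)$ in unit time. Follow $u$ until time $T$. Follow the exact flow of
$-F$ for time $T'$. Return straight to $0$ in unit time.

The first piece contributes at most $(1+L)^2|u(0)|^2$ to $\int|\dot u+F|^2$. The third
contributes nothing. The contribution of the fourth vanishes as $T'\to\infty$, by
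strong monotonicity. Lemma~\ref{l:loop} therefore gives
\[
(\cos^2\vartheta-\epsilon^2)\int_0^T|F(u)|^2\,dt\le(1+L)^2|u(0)|^2 .
\]
This holds for all $T$ and from any starting time. Since $|F(u)|\ge\mu|u|$, the tail
$\mathcal I(t)=\int_t^\infty|u|^2$ satisfies
$\mathcal I\le C_1|u|^2=-C_1\mathcal I'$. So
$\mathcal I(t)\le C_1e^{-t/C_1}|u(0)|^2$. Finally $|\dot u|\le2L|u|$, and integrating
$\frac d{dt}|u|^2$ from $t$ to $\infty$ gives $|u(t)|^2\le4L\,\mathcal I(t)$. \qed

\paragraph{Proof of theorem~\ref{t:main}, part 1.}
Put $F=-\zeta$, $D=\operatorname{diag}(\eta_jI)$ and $M=\operatorname{diag}(M_j)$, with
$\|M-I\|\le\epsilon$. As $M$ commutes with $D$, the variable $y=D^{-1/2}u$ obeys
$\dot y=-M\hat F(y)$, where $\hat F(y)=D^{1/2}F(D^{1/2}y)$. The Jacobian of $\hat F$ is
congruent to $-J$, so it has angle at most $\vartheta_1$.
Proposition~\ref{p:tolerance} applies. \qed

\paragraph{Proof of theorem~\ref{t:main}, part 2.}
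If $\gamma=\infty$, replace it by an odd integer $\gamma\ge3$ with $K<K_0^\gamma$. Keep
$F=-\zeta$. The constants $C,\lambda$ below depend only on $a,K,\gamma,\mu,L$.

\emph{Partial equilibria.} Let $E^k(u)$ be the profile that agrees with $u$ on the
firms after $k$ and satisfies $F_j=0$ for $j\le k$. It exists and is unique by strong
monotonicity. Note that $E^0(u)=u$ and $E^n(u)=u^*$. For $v=E^k(u)-E^k(u')$,
monotonicity gives $\mu|v|^2\le L|v|\,|v_{>k}|$. So $E^k$ is $(L/\mu)$-Lipschitz as a
function of $u_{>k}$.

Put $e_k=|u_k-E^k(u)_k|$. Since $E^{k-1}(E^k(u))=E^k(u)$, we have
$|E^{k-1}(u)-E^k(u)|\le Ce_k$. Telescoping,
\begin{equation}\label{e:tele}
|u-E^k(u)|\le C\sum_{j\le k}e_j .
\end{equation}
The reduced field is $\tilde F_k(u_k;u_{>k})=F_k(E^{k-1}(u))$. It is
$(L^2/\mu)$-Lipschitz in $(u_k,u_{>k})$. It is $\mu$-strongly monotone in $u_k$,
because only block $k$ contributes to the monotonicity inequality between two profiles
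$E^{k-1}(u)$ with the same $u_{>k}$. It vanishes at $E^k(u)_k$. By \eqref{e:tele},
\begin{equation}\label{e:err}
|F_k(u)-\tilde F_k|\le C\sum_{j<k}e_j,\qquad |F_k(u)|\le C\sum_{j\le k}e_j .
\end{equation}

\emph{A Lyapunov function for each firm.} Fix $u_{>k}$ and consider
\begin{equation}\label{e:red}
\dot y=-M(t)\,\tilde F_k(y;u_{>k}),\qquad y(0)=u_k,
\end{equation}
where $M(\cdot)$ is measurable and $\|M-I\|\le\epsilon$. Propositions~\ref{p:girth}
and~\ref{p:tolerance} give $|y(t)-E^k(u)_k|\le Ce^{-2\lambda t}e_k$. Define
\[
W_k(u_k,u_{>k})=\sup_{M(\cdot)}\ \sup_{t\ge0}\ e^{\lambda t}\,|y(t)-E^k(u)_k| .
\]
Then $e_k\le W_k\le Ce_k$. Times beyond a fixed constant do not affect the supremum, so
$W_k$ is $C$-Lipschitz by Gr\"onwall's inequality. Concatenating choices of $M(\cdot)$
shows that $W_k$ decays at least as fast as $e^{-\lambda t}$ along \eqref{e:red}.

\emph{Combining the firms.} At any instant, compare the true trajectory with
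\eqref{e:red}, run at speed $\eta_k$ with firm $k$'s actual kernel. The Lipschitz bound
on $W_k$ and \eqref{e:err} control the upper right derivative:
\[
\frac{d^+W_k}{dt}\le-\lambda\eta_kW_k+C\eta_k\sum_{j<k}W_j
+C\sum_{l>k}\eta_l\sum_{j\le l}W_j .
\]
Let $W=\max_k\Lambda^{-k}W_k$ with $\Lambda\ge2$. If $k$ attains the maximum, then
$W_j\le\Lambda^{j-k}W_k$ for all $j$, and so
\[
\frac{d^+W_k}{dt}\le\eta_kW_k\Big(-\lambda+\frac{C}{\Lambda-1}
+2C\sum_{m\ge1}(\delta\Lambda)^m\Big).
\]
Choose $\Lambda$ large, and then $\delta$ small, so that the bracket is at most
$-\lambda/2$. Neither choice depends on $n$. Then $W$ decays at rate at least
$\lambda\eta_n/2$, and \eqref{e:tele} with $k=n$ shows that $u\to u^*$ exponentially.
\qed

\paragraph{Proof of theorem~\ref{t:spread}, part 1.}
Color $G$ properly with $\chi$ colors. Merge each color class into one firm, whose
profit is the sum of its members' profits. Members do not trade with each other, so
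$\zeta$ is unchanged, and we obtain an $(a,K)$-market with $\chi$ firms. It has no odd
cycle shorter than $3$. Apply the preceding proof with $\gamma=3$, and take
$r_2=1/\delta$. \qed

\paragraph{Proof of corollary~\ref{c:double}.}
The doubled market is an SM-game in which $+$ copies trade only with $-$ copies. Each
nonzero block of its latent Jacobian is a block of $J$ at some point. So its symmetric
part is at most $-\mu I$, its norm is at most $2nL$, and its coupling is finite. Its
latent equilibrium is $(u^*,u^*)$. Merge each side into one firm, and apply part~2 of
theorem~\ref{t:main} with $\gamma=\infty$. \qed

\section{Proofs of the lower bounds}

The spiral in example~\ref{eg:spiral} uses more distortion than necessary. To reach the
thresholds, we concentrate the twist in a thin ring.

\begin{lem}[ring map]\label{l:ring}
Let $0<\alpha_0<\pi/2$ with $\sin\alpha_0<\epsilon$. There are a smooth diffeomorphism
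$\phi$ of $\bC$, equal to the identity near $0$, and a smooth function
$\alpha:[0,\infty)\to[0,\alpha_0]$, with the following properties. The kernel of $\phi$
satisfies $\|M-I\|\le\epsilon$. We have $\alpha(1)=\alpha_0$, $\alpha(2)=0$, and
$\alpha'\ne0$ wherever $0<\alpha<\alpha_0$. For $w=\rho e^{\ii\theta}$ and $u=\phi(w)$,
both $|u|=R(\rho)$ and $\arg u-\theta$ depend only on $\rho$. Gradient ascent with
latent gradient $\zeta$ reads
\begin{equation}\label{e:polar}
\dot\rho=\eta\,\big\langle e^{\ii\alpha(\rho)}u/|u|,\ \zeta\big\rangle,
\qquad \dot\theta=\eta\,\rho^{-2}\langle\ii u,\zeta\rangle .
\end{equation}
\end{lem}

\begin{proof}
Take a bump $\alpha$ as described, supported in $[1-s,1+s]$ with $s<1/2$. Set
\[
R(\rho)=\int_0^\rho\cos\alpha,\qquad
\Theta(\rho)=\int_0^\rho\frac{\sin\alpha}{R},\qquad
\phi(\rho e^{\ii\theta})=R(\rho)\,e^{\ii(\theta+\Theta(\rho))}.
\]
Then $\partial_\rho\phi=e^{\ii\alpha}u/|u|$ and $\partial_\theta\phi=\ii u$, which
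gives \eqref{e:polar}. In orthonormal polar frames, $\phi'$ has columns
$(\cos\alpha,\sin\alpha)$ and $(0,R/\rho)$. If $R/\rho$ were $1$, the squared singular
values would be $1\pm\sin\alpha$. Since $|R/\rho-1|\le4s$, they lie in
$[1-\epsilon,1+\epsilon]$ for small $s$.
\end{proof}

Both constructions start from the same latent market. Given a real symmetric matrix $H$
with zero diagonal and $\|H\|=a$, let $x_j\in\bC$ and
\begin{equation}\label{e:quad}
q_j(x)=-\tfrac12|x_j|^2+\sum_lH_{jl}\langle x_j,\ii x_l\rangle .
\end{equation}
The interactions are zero-sum because
$\langle x_j,\ii x_l\rangle=-\langle x_l,\ii x_j\rangle$. The simultaneous gradient is
$-Bx$ with $B=I-\ii H$. The coupling is $a$, and $\mu=1$, $L=\sqrt{1+a^2}$.

\begin{lem}[uniform tracking]\label{l:track}
Let $B=I-\ii H$ with $H$ Hermitian and $\|H\|\le a$. Let $D\succeq\omega I$ be
diagonal, with $\omega>0$. There is $C_0$ depending only on $a$ such that, for every
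vector $h$,
\[
\sup_{t\ge0}\|e^{-tDB}\|\le C_0
\qquad\text{and}\qquad
\int_0^\infty|e^{-tDB}h|\,dt\le|h|/\omega .
\]
\end{lem}

\begin{proof}
Fix $\psi>0$ with $\psi+\vartheta_1<\pi/2$, and let $\lambda\neq0$ have
$|\arg\lambda|\le\pi/2+\psi$. For a unit vector $z$, the number
$z^*(\lambda D^{-1}+B)z$ is a positive multiple of $\lambda$ plus a number of modulus
at least $1$ and argument in $[-\vartheta_1,\vartheta_1]$. Its modulus is therefore at
least $\cos(\psi+\vartheta_1)$. Consequently
\[
\|\lambda(\lambda+DB)^{-1}\|=\|I-(\lambda D^{-1}+B)^{-1}B\|
\le1+\frac{\sqrt{1+a^2}}{\cos(\psi+\vartheta_1)} .
\]
A bound of this form on the sector $|\arg\lambda|\le\pi/2+\psi$ implies, by Cauchy's
formula, a bound on $\sup_t\|e^{-tDB}\|$ that depends only on $\psi$ and the right-hand
side \citep[proposition~II.4.3]{engel}.

For the second claim let $z(t)=e^{-tDB}h$. Then $\frac d{dt}z^*D^{-1}z=-2|z|^2$, so
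$\frac d{dt}\big(e^{\omega t}z^*D^{-1}z\big)\le-e^{\omega t}|z|^2$. Hence
$\int e^{\omega t}|z|^2\,dt\le|h|^2/\omega$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\paragraph{Proof of theorem~\ref{t:main}, part 3.}
The plan is to give each firm on an odd cycle its own submarket, which is trapped
whenever that firm is the slowest. Write $\vartheta=\vartheta_\gamma$. Since
$K>K_0^\gamma$, we can choose $\alpha_0$ with $\cos\vartheta<\sin\alpha_0<\epsilon$.
Then $\cos(\alpha_0+\vartheta)<0$. Let $\phi$ be the ring map.

\emph{The cycle attains the critical angle.} Number a shortest odd cycle of $G$ by
$1,\dots,\gamma$, and let $H$ be $\pm a/2$ times its adjacency matrix. The eigenvalues
of $H$ are $\pm a\cos(2\pi m/\gamma)$, and $T_\gamma(\cdot/a)$ takes the same value
$\pm1$ at all of them. So \eqref{e:cheb} shows that $(B^{-1})_{kk}$ has argument
exactly $\pm\vartheta$. Choose the sign of $H$ so that
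\[
b:=1/(B^{-1})_{kk}=|b|\,e^{-\ii\vartheta}.
\]
By cyclic symmetry, $b$ does not depend on $k$.

\emph{The market.} Take $\gamma$ independent copies of \eqref{e:quad} and add the
profits, so each firm on the cycle has one complex parameter per copy. In copy $k$ use
\[
x_k=u_k,\quad u_k=\phi(w_k),\qquad\text{and}\qquad
x_j=Nu_j,\quad u_j=w_j\quad(j\ne k),
\]
where $N$ is a large constant. Firms off the cycle have the identity parametrization
and profit $-|u_j|^2/2$. All other interactions are zero. Rescaling latent variables
preserves the coupling, so this is an $(a,K)$-market on $G$. Its only Nash equilibrium
is $w=0$.

\emph{The dynamics of one copy.} Fix any $\eta$, and let $k$ be a slowest firm on the
cycle. We work in copy $k$. Let $x'$ collect the coordinates $j\ne k$, and let $B'$ be
the corresponding principal submatrix of $B$. Define $h$ by $(Bx)'=B'(x'-hx_k)$, and
let $z=x'-hx_k$ be the tracking error. Since $b$ is the Schur complement of $B'$,
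\[
|(Bx)_k-bx_k|\le a|z|,\qquad \dot z=-DB'z-h\,\dot x_k,
\]
where $D=N^2\operatorname{diag}(\eta_j)_{j\ne k}\succeq N^2\eta_kI$. With $\rho=|w_k|$,
equation \eqref{e:polar} gives
\[
\Big|\,\dot\rho/\eta_k+|b|\,R(\rho)\cos\big(\alpha(\rho)+\vartheta\big)\Big|\le a|z| .
\]
The cosine is negative at $\rho=1$ and positive at $\rho=2$. So there is
$\sigma\in(0,1]$, independent of $\eta$ and $N$, such that $\dot\rho>0$ at $\rho=1$ and
$\dot\rho<0$ at $\rho=2$ whenever $|z|\le\sigma$.

\emph{The trap.} As long as $1\le\rho\le2$ and $|z|\le\sigma$, we have
$|\dot x_k|\le2\eta_k(2|b|+a)$. Variation of constants and lemma~\ref{l:track} then
give
\[
|z(t)|\le C_0|z(0)|+\frac{2(2|b|+a)\,|h|}{N^2}.
\]
Choose $N$, independently of $\eta$, so that the last term is at most $\sigma/2$.
Suppose that
\begin{equation}\label{e:U}
1<\rho(0)<2\qquad\text{and}\qquad|z(0)|<\frac{\sigma}{2C_0}.
\end{equation}
Then the trajectory cannot reach any part of the boundary of
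$\{1\le\rho\le2,\ |z|\le\sigma\}$, so $\rho(t)\ge1$ forever. Let $U$ be the set where
\eqref{e:U} holds in every copy. It is open, nonempty and independent of $\eta$. \qed

\paragraph{Proof of theorem~\ref{t:spread}, part 2.}
Since $K>K_0$, we can choose $\alpha_0$ with $\cos\vartheta_1<\sin\alpha_0<\epsilon$.
Then $\tan\alpha_0>1/a$. Consider \eqref{e:quad} with two firms, $H_{12}=a$, and
$x_j=\phi(w_j)$ for the ring map $\phi$. Write $y=\arg(x_2/x_1)$, $R_j=R(\rho_j)$ and
$\alpha_j=\alpha(\rho_j)$. By \eqref{e:polar},
\begin{align*}
\dot\rho_1/\eta_1&=aR_2\sin(\alpha_1-y)-R_1\cos\alpha_1,\\
\dot\rho_2/\eta_2&=aR_1\sin(\alpha_2+y)-R_2\cos\alpha_2,\\
\dot\theta_j&=\eta_j\,\rho_j^{-2}\,aR_1R_2\cos y .
\end{align*}
Set $\rho_1=\rho$ and $\rho_2=\rho\sqrt{\eta_2/\eta_1}$, so that
$\dot\theta_1=\dot\theta_2$. A pair $(\rho,y)$ with $\rho>0$ and
$\dot\rho_1=\dot\rho_2=0$ then gives a rigidly rotating orbit, which does not converge
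to the equilibrium.

When $\eta_1=\eta_2$, one solution is $y=0$ and $\tan\alpha(\rho)=1/a$. At that point
the Jacobian of the two radial equations with respect to $(\rho,y)$ is
\[
R\begin{pmatrix}
\alpha'(a\cos\alpha+\sin\alpha)&-a\cos\alpha\\
\alpha'(a\cos\alpha+\sin\alpha)&\phantom{-}a\cos\alpha
\end{pmatrix},
\]
which is invertible since $\alpha'\ne0$. By the implicit function theorem, there is
$r_1>1$ such that a rotating orbit exists whenever $1/r_1\le\eta_2/\eta_1\le r_1$.

Place an independent copy of this market on each edge of $G$, and give isolated firms
the profit $-|w_j|^2/2$. If $\eta$ is convergent, then the rates of adjacent firms
differ by a factor greater than $r_1$. Therefore
$j\mapsto\lfloor\log_{r_1}(\eta_j/\min_l\eta_l)\rfloor$ is a proper coloring of $G$. It
takes at least $\chi$ values, so the spread is at least $r_1^{\chi-1}$. \qed

\paragraph{Proof of corollary~\ref{c:PL}.}
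Take the market built for part~3 of theorem~\ref{t:main} on a triangle. Let $\Psi$ be
smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. In each copy,
multiply each bilinear interaction $g_{jl}$ by
$\Psi\big(s\log(|u_j|^2+|u_l|^2)\big)$. The interactions remain zero-sum, and their
Hessians become $\Psi\cdot\nabla^2g_{jl}+O(s)$, uniformly.

The diagonal blocks of $\nabla^2g_{jl}$ vanish, so for small $s>0$ the latent profits
remain strongly concave. Hence \eqref{e:PL} holds and the equilibrium remains unique.
For small $s$ the cutoff also equals $1$ near the compact trapping regions, so the
trapped trajectories are unchanged. Finally, each interaction now has compact support
in $(w_j,w_l)$. Every other term is quadratic or a multiple of $R(|w_k|)^2$. So all
second derivatives are bounded. \qed

\end{document}
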